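# From Isotropic to Coordinatewise Adam: Sharp Plateaus on Kurdyka–Łojasiewicz Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredia's second-order nonlocal model of Adam uses a scalar (isotropic) second moment. On objectives with Kurdyka–Łojasiewicz exponent $\sigma$, its convergence bound at stepsize $\alpha$ ends in a plateau $O(\alpha^{1/(2\sigma)})$. We determine how far such a plateau can be lowered, uniformly in the stabilizer $\epsilon$. If the Hessian is Lipschitz, both the model and isotropic Adam reach $O(\alpha^2)$, whatever the exponent and the dimension. Coordinatewise Adam need not. For all $0<\beta_1<\sqrt{\beta_2}<1$, we construct convex polynomials on which it cycles at height $\Theta(\alpha^{1/\sigma})$, and we prove a matching upper bound.

## 1 Introduction

With a constant stepsize, Adam [16] generally settles near a minimizer without converging to it. We consider the problem
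$$\min_{\theta\in\mathbb R^d}f(\theta),\qquad \Phi:=f-\inf f,$$
with exact gradients, and call $\limsup_k\Phi(\theta_k)$ the *plateau* of a trajectory.

Heredia [15] models Adam by an inertial integro-differential equation. For $C^4$ objectives and fixed $(\beta_1,\beta_2)$, Theorem 1 of that paper bounds $\Phi$ by a decaying term plus a remainder. The remainder is $O(\alpha^2)$ under the Polyak–Łojasiewicz inequality, and $O(\alpha^{1/(2\sigma)})$ under a Kurdyka–Łojasiewicz (KL) inequality with exponent $\sigma$. The constants depend on the time horizon and on inverse powers of $\epsilon$. The model also replaces the coordinatewise second moment by a scalar, a simplification regarded there as inessential for the formulation.

We show that this simplification decides the order of the plateau. The worst-case orders for the two algorithms, uniformly in $\epsilon$, are as follows. The lower bounds of order $\alpha^{1/\sigma}$ are proved for $\sigma=1-1/p$ with $p=4,6,\dots$

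| Second moment | Lipschitz gradient | Lipschitz gradient and Hessian |
|---|---|---|
| Isotropic | $\alpha^{1/\sigma}$ | $\alpha^{2}$ |
| Coordinatewise | $\alpha^{1/\sigma}$ | $\alpha^{1/\sigma}$ |

Uniformity matters because $\epsilon\ll\alpha$ in practice. Typical values in [15] are $\epsilon=10^{-8}$ and $\alpha=10^{-3}$.

**Main contributions.**

- We prove an $O(\alpha^2)$ plateau for isotropic Adam and for the inertial model, for every KL exponent and without convexity (Theorem 1). For the algorithm, the order is optimal and the Hessian assumption cannot be dropped (Proposition 3).
- We construct a cycle of coordinatewise Adam on a convex polynomial along which the mean gradient is nonzero. Its height is $\Omega(\alpha^{1/\sigma})$, even after averaging the iterates (Theorem 2).
- We obtain the same lower bound from zero initial moments and with bias correction, under bounds on any fixed number of derivatives (Theorem 3).

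**Organization.** Section 2 rewrites the isotropic dynamics as a gradient flow with a displaced evaluation point. Section 3 proves the upper bounds, and Section 4 constructs the cycle. The Appendix treats the standard initialization.

### 1.1 Related work

**Continuous-time models and plateaus.** Adam has been studied through differential equations [4, 5] and integro-differential equations [14, 15]. For gradient errors of size $\delta$, the analysis of Bolte, Le, Moulines and Pauwels [7] leads to the level $\delta^{1/\sigma}$. A displaced evaluation point is commonly treated as such an error, as in [1], and Proposition 2 is a routine estimate of this kind. For normalized gradient descent, quadratic accuracy is known for the best iterate on smooth convex functions [12] and near a nondegenerate manifold of minimizers [2]. Theorem 1 is global, covers all late iterates, and allows nonconvexity and degenerate minima.

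Its proof borrows three devices from complexity theory under Lipschitz Hessians: exchanging an average of gradients for the gradient at an average [8], cutting time according to displacement [17], and a trapezoidal inequality [18].

**Non-convergence and cycles.** Reddi, Kale and Kumar [19] observed that Adam underweights rare large gradients; see [13] for recent extensions. In those examples, an adversary or sampling noise supplies the gradients. In ours, full-batch Adam generates them on a fixed convex function.

Two-cycles on quadratics appear in [5, 6, 9]. The explicit ones used below are centered at the minimizer and have height $O(\alpha^2)$. Our strategy of choosing a cyclically symmetric orbit and then interpolating the objective follows Goujaud, Taylor and Dieuleveut [10, 11]. Finally, Bai et al. [3] prove local linear convergence of Adam on $y^p$ in one dimension for a range of parameters. Theorem 2 shows that adding transverse quadratic directions can stop the progress in $y$ altogether.

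## 2 Adam as a displaced gradient flow

Fix $0<\beta_1<\sqrt{\beta_2}<1$, and put $b=\sqrt{\beta_2}$ and $q=\beta_1/b$. With $G_k=\nabla f(\theta_k)$ and $\epsilon\ge0$, the recursion is
$$m_k=\beta_1m_{k-1}+(1-\beta_1)G_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)G_k^2,\qquad \theta_{k+1}=\theta_k-\frac{\alpha\,\hat m_k}{\sqrt{\hat v_k}+\epsilon},$$
where $0/0:=0$. In *coordinatewise* Adam the operations act on each coordinate. In *isotropic* Adam, $G_k^2$ means $\|G_k\|^2$.

A *run* starts from $\theta_1$ with $m_0=v_0=0$ and uses $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$. A *cycle* is a periodic solution of the limiting recursion, in which $\hat m_k=m_k$ and $\hat v_k=v_k$.

For $\beta_1,\beta_2>\frac12$ and $\epsilon>0$, the *inertial model* of [15] is
$$\frac\alpha2\ddot\theta(t)+\dot\theta(t)=-\Big[\frac{\eta\,m}{\sqrt v+\varepsilon}\Big](t+\alpha).\tag{1}$$
Here $\eta(t)=(1-\beta_2^{t/\alpha})^{1/2}/(1-\beta_1^{t/\alpha})$, $\varepsilon(t)=\epsilon(1-\beta_2^{t/\alpha})^{1/2}$, and
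$$m(t)=\int_0^{t/\alpha}k_1(s)\nabla f(\theta(t-\alpha s))\,ds,\qquad v(t)=\int_0^{t/\alpha}k_2(s)\|\nabla f(\theta(t-\alpha s))\|^2ds.$$
The kernels $k_a(s)=2(1-\beta_a)e^{-s}\sinh(\nu_as)/\nu_a$, with $\nu_a=\sqrt{2\beta_a-1}$, are probability densities.

**Assumptions.** The function $f$ is $C^2$ and bounded below. We use the following conditions, with $L,M,\kappa>0$ and $\sigma\in[\frac12,1)$:

- **(A1)** $\|\nabla^2f\|\le L$.
- **(A2)** $\nabla^2f$ is $M$-Lipschitz.
- **(A3)** $\|\nabla f\|\ge\kappa\min\{\Phi,1\}^\sigma$.

Condition (A1) implies $\|\nabla f\|^2\le2L\Phi$. Under (A2), Taylor expansion at $\mathbb EZ$ gives, for any random vector $Z$ and point $x$,
$$\|\mathbb E\nabla f(Z)-\nabla f(\mathbb EZ)\|\le\tfrac M2\,\mathbb E\|Z-x\|^2.\tag{2}$$

We first record two standard properties of the moments.

**Lemma 1.** *On a run or cycle, $\hat m_k=\mathbb E\,G_{k-I_1}$ and $\hat v_k=\mathbb E\,G_{k-I_2}^2$ for random integers $I_a\ge0$ with $\mathbb E(I_a+1)^2\le2/(1-\beta_a)^2$. Moreover,*
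$$|\hat m_k|\le B\sqrt{\hat v_k},\qquad B:=[(1-\beta_2)(1-q^2)]^{-1/2}.$$
*This holds in Euclidean norm in the isotropic case, and in each coordinate otherwise.*

*Proof.* Take $I_a$ geometric with ratio $\beta_a$, conditioned on $I_a<k$ for a run. Without conditioning, $\mathbb E(I_a+1)^2=(1+\beta_a)/(1-\beta_a)^2$, and conditioning lowers this value. The last claim follows from Cauchy–Schwarz and $\mathbb P(I_1=i)^2/\mathbb P(I_2=i)\le q^{2i}/(1-\beta_2)$. ∎

**Definition 1.** A locally Lipschitz curve $x:[0,\infty)\to\mathbb R^d$ is a *$\delta$-displaced flow* if there is a measurable $z$ such that, almost everywhere,
$$\|z(t)-x(t)\|\le\delta,\qquad\|\dot x(t)+\nabla f(z(t))\|\le M\delta^2.$$

**Proposition 1.** *Assume (A1) and (A2).*

*(a) The polygon through a run or cycle of isotropic Adam can be parametrized as a $\delta$-displaced flow with $\delta=\sqrt2B\alpha/(1-\beta_1)$.*

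*(b) Suppose $2\nu_1<1+\nu_2$, which holds whenever $\beta_1\le\beta_2$. If $\theta$ solves (1) on $[0,\infty)$, then $\theta+\frac\alpha2\dot\theta$ is a $C\alpha$-displaced flow after a change of time, and $\|\dot\theta\|\le C$. The constant depends only on $\beta_1$, $\beta_2$ and $\|\dot\theta(0)\|$.*

*Proof.* (a) If some $v_k$ vanishes, the trajectory rests at a critical point and the claim is trivial. Otherwise, let $x$ traverse $[\theta_k,\theta_{k+1}]$ with velocity $-\hat m_k$. This takes time $\alpha/(\sqrt{\hat v_k}+\epsilon)$. Steps have length at most $B\alpha$, so $\|G_k\|=O(k)$ and the total time is infinite. On this segment, $Z=\theta_{k-I_1}$ satisfies $\|Z-x\|\le B\alpha(I_1+1)$. Take $z=\mathbb EZ$ and apply (2).

(b) The hypothesis gives $B_*^2:=\int_0^\infty k_1^2/k_2<\infty$, so $\|m\|\le B_*\sqrt v$. Since $\eta(t+\alpha)\le1/(1-\beta_1)$, equation (1) yields
$$\|\dot\theta\|\le V:=\max\{\|\dot\theta(0)\|,\ B_*/(1-\beta_1)\}.$$
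Let $S$ have density $k_1$ conditioned on $[0,1+t/\alpha]$. Put $Z=\theta(t+\alpha-\alpha S)$ and $x=\theta+\frac\alpha2\dot\theta$. Then
$$\dot x=-\gamma(t)\,\mathbb E\nabla f(Z),\qquad \|Z-x\|\le V\alpha(S+\tfrac32),$$
with $\gamma$ continuous and positive. As $\sqrt{v(t)}=O(1+t)$, we have $\int_0^\infty\gamma=\infty$. Use $\int_0^t\gamma$ as the new time and apply (2). ∎

The change of time is possible because the preconditioner is a scalar. This is the only place where the proof of Theorem 1 uses isotropy.

## 3 Stability and convergence

We begin with the bound that follows from a Lipschitz gradient alone.

**Proposition 2.** *Assume (A1) and (A3). For small $\alpha$, every run or cycle of either variant has plateau at most $C\alpha^{1/\sigma}$. Neither $C$ nor the threshold on $\alpha$ depends on $\epsilon$ or the initial point.*

*Proof.* Consider coordinatewise Adam. Let $G=\nabla f(x)$ with $x\in[\theta_k,\theta_{k+1}]$. By Lemma 1 and Minkowski's inequality,
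$$|\hat m_k^i-G^i|\le\Delta,\qquad\Big|\sqrt{\hat v_k^i}-|G^i|\Big|\le\Delta,\qquad \Delta:=C'L\sqrt d\,\alpha,$$
where $C'$ depends on $(\beta_1,\beta_2)$. Put $\mu=\Delta^2/(2\Delta+\epsilon)$. The term $G^i\hat m_k^i/(\sqrt{\hat v_k^i}+\epsilon)$ is nonnegative if $|G^i|\ge\Delta$, and is at least $-2B\mu$ otherwise. If $|G^i|=K\Delta$ with $K\ge3$, it is at least
$$\frac{K(K-1)\Delta^2}{(K+1)\Delta+\epsilon}\ge K\mu.$$
Hence $f$ decreases along the polygon at rate at least $\alpha\mu$ per step wherever $\|G\|_\infty\ge(2dB+3)\Delta$. By (A3), this holds wherever $\Phi\ge C\alpha^{1/\sigma}$. The isotropic case is the same computation with a single term and Euclidean norms. ∎

A displacement of size $\delta$ can change the gradient by $L\delta$, so $f$ need not decrease pointwise below this level. We show that the effect of these changes cancels over suitable time windows.

**Theorem 1.** *Assume (A1)–(A3).*

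- ***Displaced flows.*** *There is $\delta_0=\delta_0(L,M,\kappa,\sigma)>0$ such that every $\delta$-displaced flow with $0<\delta\le\delta_0$ satisfies*
$$\limsup_{t\to\infty}\Phi(x(t))\le2L\delta^2.$$
- ***Isotropic Adam.*** *For small $\alpha$ and every $\epsilon\ge0$, every run or cycle satisfies*
$$\limsup_{k\to\infty}\Phi(\theta_k)\le\frac{4B^2}{(1-\beta_1)^2}\,L\alpha^2.$$
- ***Inertial model.*** *In the setting of Proposition 1(b) and for small $\alpha$, $\limsup_{t\to\infty}\Phi(\theta(t))\le CL\alpha^2$, with $C=C(\beta_1,\beta_2,\|\dot\theta(0)\|)$.*

*The thresholds on $\alpha$ are independent of $d$, $\epsilon$ and the initial position.*

*Proof.* The last two items follow from the first, Proposition 1, and the fact that $\sqrt\Phi$ is $\sqrt{L/2}$-Lipschitz. We prove the first. Constants depend only on $L,M,\kappa,\sigma$, and $\delta$ is small.

**Windows.** Set
$$\ell=\log(1/\delta),\qquad R=\ell^2\delta,\qquad T=1/(\ell R),\qquad e=z-x.$$
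Let $t_0=0$. Let $t_{j+1}$ be the first time after $t_j$ at which $\|x(t)-x(t_j)\|=R$, or $t_j+T$ if that is earlier. By continuity, $t_j\to\infty$. Write
$$x_j=x(t_j),\qquad\tau_j=t_{j+1}-t_j,\qquad D_j=x_{j+1}-x_j,\qquad z_j=\frac1{\tau_j}\int_{t_j}^{t_{j+1}}z(t)\,dt.$$
Call the window *slow* if $\tau_j=T$, and *fast* otherwise. A fast window has $\|D_j\|=R$. Averaging the equation of motion and using (2) gives
$$\nabla f(z_j)=-D_j/\tau_j+O(R^2),\qquad\text{where } R^2\le R/(\ell\tau_j).\tag{3}$$

**The flow cannot backtrack.** We claim that any two subintervals $[s_1,s_2]$ and $[s_3,s_4]$ of $[t_j,t_{j+2}]$ satisfy
$$\langle x(s_2)-x(s_1),\,x(s_4)-x(s_3)\rangle\ge-CR^2/\ell.\tag{4}$$
Let $H=\nabla^2f(x_j)$. On $[t_j,t_{j+2}]$,
$$\dot x=-\nabla f(x_j)-H(x-x_j)+\xi-He,\qquad\|\xi\|\le CR^2.$$
Let $P_+$ and $P_-$ project onto the nonnegative and negative eigenspaces of $H$. Define
$$w(t)=\int_{t_j}^t\exp(-(t-s)H)P_+(\xi-He)(s)\,ds-\int_t^{t_{j+2}}\exp(-(t-s)H)P_-(\xi-He)(s)\,ds.$$
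Both exponentials are contractions on the subspaces on which they act. Since $|\lambda|\exp(-s|\lambda|)\le\min\{L,1/s\}$ for $|\lambda|\le L$,
$$\|w\|\le CR^2T+2\delta\int_0^{2T}\min\{L,1/s\}\,ds\le CR/\ell.$$
The curve $y=x-w$ solves $\dot y=-\nabla f(x_j)-H(y-x_j)$. Therefore
$$\langle\dot y(s),\dot y(t)\rangle=\big\langle\dot y(t_j),\exp(-(s+t-2t_j)H)\,\dot y(t_j)\big\rangle\ge0.$$
So increments of $y$ have nonnegative inner products. Increments of $x$ have size $O(R)$ and differ from those of $y$ by $O(R/\ell)$. This proves (4).

**Dissipation.** The trapezoidal rule along $[z_j,z_{j+1}]$ has error $O(R^3)$ by (A2). Together with (3), it gives
$$\Phi(z_{j+1})-\Phi(z_j)=-\Big\langle\frac{D_j}{2\tau_j}+\frac{D_{j+1}}{2\tau_{j+1}},\ z_{j+1}-z_j\Big\rangle+O(R^3).$$
Split $z_{j+1}-z_j=(z_{j+1}-x_{j+1})+(x_{j+1}-z_j)$. Averaging (4) and using $\|e\|\le R/\ell^2$ bounds the two cross terms:
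$$\langle D_j,z_{j+1}-x_{j+1}\rangle\ge-CR^2/\ell,\qquad\langle D_{j+1},x_{j+1}-z_j\rangle\ge-CR^2/\ell.$$
Put $A_j=\langle D_j,z_j-x_j\rangle/(2\tau_j)$ and $\rho_j=C_0R^2/(\ell\tau_j)$. For a sufficiently large $C_0$,
$$\Phi(z_{j+1})-\Phi(z_j)\le-\frac{\|D_j\|^2}{2\tau_j}+A_j-A_{j+1}+\rho_j+\rho_{j+1}.$$
The Lyapunov sequence $E_j=\Phi(z_j)+A_j-\rho_j$ therefore satisfies
$$E_{j+1}\le E_j-\frac{\|D_j\|^2}{2\tau_j}+2\rho_j,\qquad|E_j-\Phi(z_j)|\le\frac{CR^2}{\tau_j}.\tag{5}$$
On a fast window, this becomes
$$E_{j+1}\le E_j-R^2/(4\tau_j).\tag{6}$$

**All late windows are long.** On a fast window, (3) gives $R/\tau_j\le2\|\nabla f(z_j)\|\le C\sqrt{\Phi(z_j)}$. Hence
$$E_j\ge\Phi(z_j)-CR\sqrt{\Phi(z_j)}\ge-CR^2.$$
Each fast window lowers $E_j$ by at least $R^2/(4T)$, so there are infinitely many slow windows.

On a slow window, $\|\nabla f(z_j)\|\le C\ell R^2$, and (A3) gives $\Phi(z_j)\le C(\ell R^2)^{1/\sigma}$. By (5), the quantities $|E_j|$, $E_{j+1}$ and $R^2/\tau_j$ are then all at most
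$$h:=C_1\big[(\ell R^2)^{1/\sigma}+\ell R^3\big].$$
Since $\sigma<1$, we have $h=o(\delta^2)$.

Across the fast windows between two slow ones, $E_j$ decreases from at most $h$ to at least $-h$. By (5) and (6), every window after the first slow one thus satisfies
$$\tau_j\ge\tau_*:=R^2/(8h),\qquad\Phi(z_j)\le Ch,\qquad\|\nabla f(z_j)\|\le CR/\tau_*.\tag{7}$$

**From the averages to the trajectory.** Take such a $j$ and $t\in[t_{j+1},t_{j+2}]$. Now let $H=\nabla^2f(z_j)$, with positive part $H_+$, and let $u=x-z_j$. On $[t-\tau_*,t]\subset[t_j,t_{j+2}]$,
$$\|u\|\le4R,\qquad\dot u=-Hu-He+\xi,\qquad\|\xi\|\le CR/\tau_*.$$
We use $\sqrt\lambda\exp(-s\lambda)\le s^{-1/2}$ and, splitting the integral at $s=3/(2L)$,
$$\int_0^\infty\sup_{0\le\lambda\le L}\lambda^{3/2}\exp(-s\lambda)\,ds=\big(1+2\exp(-\tfrac32)\big)\sqrt L<\tfrac32\sqrt L.$$
Variation of constants on $[t-\tau_*,t]$ gives
$$\|H_+^{1/2}u(t)\|\le\tfrac32\sqrt L\,\delta+CR/\sqrt{\tau_*}\le\tfrac32\sqrt L\,\delta+C\sqrt h.$$
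Taylor expansion at $z_j$ and (7) finally yield
$$\Phi(x(t))\le Ch+\tfrac12\|H_+^{1/2}u(t)\|^2\le\tfrac98L\delta^2+o(\delta^2).\qquad∎$$

Condition (A3) was used only at the nearly critical points $z_j$ of slow windows. The theorem therefore also covers the setting of [15], where the trajectory stays in a compact sublevel set and the KL inequality holds near the critical set. There, a cutoff far from the sublevel set supplies (A1) and (A2).

For the lower bounds, fix an even $p\ge4$ and $\sigma=1-1/p$. Let $W$ be smooth, even and convex, with $W(y)=y^p/p$ on $[-1,1]$ and $W''$ constant near infinity. The sum of $W(y)$ and a positive definite quadratic form in other variables satisfies (A1)–(A3), since $|W'|\ge\min\{W,1\}^\sigma$.

**Proposition 3.** *For isotropic Adam, the order $L\alpha^2$ is attained. Without a uniform bound in (A2), the order $\alpha^{1/\sigma}$ is attained.*

*Proof.* Let $\epsilon=0$ and $a_0=(1-\beta_1)/(2+2\beta_1)$. On $Lx^2/2$, the sequence $x_k=(-1)^ka_0\alpha$ is a cycle, with $m_k=2a_0Lx_k$ and $v_k=L^2x_k^2$. This is the two-cycle of [6].

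For the second claim, choose a smooth $\psi$ with compact support in $\{|x|\ge a_0/2\}$ that equals $1$ near $(\pm a_0,0)$. Let $W'(y_0)=c\alpha$ and
$$f(x,y)=\frac{x^2}2+W(y)-c\alpha\,(y-y_0)\,\psi\Big(\frac x\alpha,\frac{y-y_0}\alpha\Big).$$
The last term has value $O(c\alpha^2)$, gradient $O(c\alpha)$ and Hessian $O(c)$, and is supported in $|x|\ge a_0\alpha/2$. For a small fixed $c$, it changes $f$ and $\|\nabla f\|$ by factors of at most two. So (A1) and (A3) hold uniformly in $\alpha$. At $(\pm a_0\alpha,y_0)$ the gradient is $(\pm a_0\alpha,0)$. These points form a cycle with $\Phi\ge W(y_0)=(c\alpha)^{1/\sigma}/p$. ∎

## 4 A stalling cycle for coordinatewise Adam

We now show that no amount of smoothness extends Theorem 1 to the coordinatewise algorithm. In our cycle, each coordinate receives one large gradient per period and then descends under momentum. Its second moment decays until exponentially small gradients can carry it back along the mirror image of its descent. The net displacement is zero, although the mean gradient is positive. The mirror symmetry allows a convex quadratic to generate all time shifts of this signal at once.

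Describe the gradient and moments of one coordinate by
$$G_k=\alpha g_k,\qquad m_k=\alpha(1-\beta_1)r_ku_k,\qquad v_k=\alpha^2(1-\beta_2)r_k^2,\qquad r_k>0.$$
Substitution shows that the moment recursions hold whenever there are angles $\varphi_k$ with
$$g_k=r_k\sin\varphi_k,\qquad r_k\cos\varphi_k=b\,r_{k-1},\qquad u_k=\sin\varphi_k+q\,u_{k-1}\cos\varphi_k.\tag{8}$$
Without bias correction, the step is $-\alpha c_0w_k$, where
$$w_k=\frac{u_kr_k}{r_k+\epsilon'},\qquad c_0=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\qquad\epsilon'=\frac{\epsilon}{\alpha\sqrt{1-\beta_2}}.$$
The last equation of (8) is solved by $\varphi_k=A(u_{k-1},u_k)$, where
$$A(u',u)=\arcsin\frac{u}{\sqrt{1+q^2u'^2}}-\arctan(qu').$$
This function is smooth on the open set $\Omega=\{u^2<1+q^2u'^2,\ |A|<\pi/2\}$.

We identify $N$-periodic sequences with vectors in $\mathbb R^N$. We write $\bar x$ for the mean, $(Sx)_i=x_{i+1}$ for the shift, and $\mathcal Fx(\omega)=\sum_{k\bmod N}x_ke^{-i\omega k}$ for $\omega\in\frac{2\pi}N\{0,\dots,N-1\}$.

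**Lemma 2.** *There are $N,c,C$, depending only on $(\beta_1,\beta_2)$, with the following property. For every $\epsilon'\in[0,b^{2N}]$, there are an $N$-periodic solution of (8) and an $N$-periodic sequence $X$, with $\bar X=0$ and $X_{k+1}=X_k-c_0w_k$, such that:*

1. *$\bar g\ge1/(2N)$.*
2. *$g=HX+\bar g\mathbf 1$, where $H$ is symmetric and circulant, $H\mathbf 1=0$, and the other eigenvalues lie in $[c,C]$.*
3. *$|\mathcal FX(\omega)|\ge c$ for $\omega\ne0$, and $u_k^2<1+q^2$. Also $\varphi_k=A(u_{k-1},u_k)$, and these pairs lie in a compact subset of $\Omega$ independent of $\epsilon'$.*

*Proof.* Let $N=2n$ with $n$ large. Implied constants do not depend on $n$ or $\epsilon'$.

**The unknowns.** Let $(u_{-n},\dots,u_0)$ range over the box
$$|u_0-1|\le n^{-2},\qquad|u_{-1-j}+q^j|\le2n^{-2}\quad(0\le j<n).$$
For $1\le k<n$, set $u_k=q^ku_0$ and $\varphi_k=0$. Extend $u$ periodically. For $-n\le k\le-1$, set $\varphi_k=A(u_{k-1},u_k)$.

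These last pairs lie within $O(n^{-2})$ of the segment $\{(-qx,-x):0\le x\le1\}$. The segment lies in $\Omega$: since $q>0$, on it $A$ is a difference of two numbers in $[0,\pi/2)$. As $A(0,0)=0$, we have $|\log\cos A(u',u)|\le C(|u'|+|u|)$ near the segment. The sum of $|u_k|$ over a period is bounded, so
$$\Pi:=\prod_{k=-n}^{-1}\cos\varphi_k\in[c,1].$$

Define $\varphi_0\in(0,\pi/2)$ by $\cos\varphi_0=b^N/\Pi$, and extend $\varphi$ periodically. Define $r$ and $g$ by $r_0=1$ and the first two equations of (8). The choice of $\varphi_0$ makes them periodic, and $b^k\le r_k\le Cb^k$ for $0\le k<N$. Since $g_k=0$ for $1\le k<n$,
$$|g_0-1|+\sum_{0<k<N}|g_k|=O(b^n),\qquad w_k=u_k+O(b^N).\tag{9}$$
In particular,
$$\Gamma(j):=\sum_{k\bmod N}g_kw_{k+j}=u_j+O(b^n).$$

**The fixed point.** Consider the continuous map
$$u_0\mapsto\sin\varphi_0+qu_{-1}\cos\varphi_0,\qquad u_{-1-j}\mapsto u_{-1-j}-\Gamma(-1-j)-\Gamma(j).$$
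Its values are $1+O(b^N)$ and $-q^ju_0+O(b^n)$, respectively. For large $n$ it maps the box into itself, and Brouwer's theorem gives a fixed point. At that point (8) holds for every $k$, and
$$\Gamma(-1-j)=-\Gamma(j)\qquad(0\le j<n).\tag{10}$$
Item 1 follows from (9). Summing (10) gives $(\sum g_k)(\sum w_k)=0$. Thus $\sum w_k=0$, and the periodic sequence $X$ exists.

**Convex interpolation.** We have $(e^{i\omega}-1)\mathcal FX=-c_0\mathcal Fw$ and $\mathcal F\Gamma=\overline{\mathcal Fg}\,\mathcal Fw$. For $\omega\ne0$, (10) therefore gives the real number
$$\mathcal FX\;\overline{\mathcal Fg}=c_0\sum_{j=0}^{n-1}\Gamma(j)\,\frac{\sin((j+\frac12)\omega)}{\sin(\omega/2)}.$$
The quotient equals $\sum_{|l|\le j}e^{il\omega}$, and $\Gamma(j)=u_0q^j+O(b^n)$. Summing the geometric series, we obtain
$$\mathcal FX\;\overline{\mathcal Fg}=\frac{c_0u_0(1+q)}{1-2q\cos\omega+q^2}+O\big(n^2(b^n+q^n)\big).$$
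For large $n$, this lies between two positive constants. Also $\mathcal Fg=1+O(b^n)$. Hence $|\mathcal FX|\ge c$, and the ratio $\mathcal Fg/\mathcal FX$ is real, even in $\omega$, and contained in $[c,C]$. Let $H$ be the circulant matrix with these eigenvalues, and with eigenvalue $0$ at $\omega=0$. This proves item 2.

For the rest of item 3, note that $|u_k|\le1+2n^{-2}$ and $A(u',qu')=0$. The angle $\varphi_0+\arctan(qu_{-1})$ tends to $\pi/2-\arctan q$ as $n\to\infty$, so $\varphi_0$ also lies on the branch $A$. Fix $n$. Compactness now follows from $\cos\varphi_0\ge b^N$. ∎

**Theorem 2.** *Let $0<\beta_1<\sqrt{\beta_2}<1$, let $p\ge4$ be even, and put $\sigma=1-1/p$. There are $N,c,C$, depending only on $(\beta_1,\beta_2)$, such that for all $\alpha>0$ and $0\le\epsilon\le c\alpha$, coordinatewise Adam has a cycle on a convex polynomial*
$$F(\theta)=\tfrac12\theta^\top H\theta+\tfrac Np\,\bar\theta^{\,p},\qquad\theta\in\mathbb R^N,$$
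*whose entire convex hull satisfies*
$$F-\min F\ \ge\ \frac Np\Big(\frac{\alpha}{2N}\Big)^{1/\sigma}.$$
*The matrix $H$ has kernel $\mathbb R\mathbf 1$, its other eigenvalues lie in $[c,C]$, and it depends on $(\alpha,\epsilon)$ only through $\epsilon/\alpha$.*

*Proof.* Take $H,X,g$ from Lemma 2, and set
$$y_\alpha=(\alpha\bar g)^{1/(p-1)},\qquad\theta_k=y_\alpha\mathbf 1+\alpha S^kX.$$
Then $\nabla F(\theta_k)=\alpha S^kHX+\alpha\bar g\mathbf 1=\alpha S^kg$. Coordinate $i$ receives the gradient $\alpha g_{k+i}$. With the moments given by (8), its step is $\alpha(X_{k+i+1}-X_{k+i})$, as required. On the convex hull $\bar\theta=y_\alpha$, so $F\ge Ny_\alpha^p/p$, whereas $\min F=0$. ∎

For $\epsilon=0$, one polynomial works for every stepsize. From now on we replace $\bar\theta^{\,p}/p$ by $W(\bar\theta)$. This preserves the cycle for small $\alpha$ and makes (A1)–(A3) hold globally. On this same function, isotropic Adam reaches $O(\alpha^2)$ from every starting point.

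The lower bound does not depend on starting with specially chosen moments.

**Theorem 3.** *Let $\beta_1,\beta_2,p,\sigma,N$ be as in Theorem 2, and let $s\ge3$ be an integer. There are $c,C,\kappa,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $0\le\epsilon\le\alpha^{2s+1}$. There is $f\in C^\infty(\mathbb R^{N+1})$ satisfying (A3), with derivatives of orders $2,\dots,s$ bounded by $C$, and a run of coordinatewise Adam with*
$$\Phi(\theta_1)\le C,\qquad\liminf_{k\to\infty}\Phi(\theta_k)\ge c\,\alpha^{1/\sigma}.$$

*Proof.* See the Appendix. ∎

## 5 Conclusions

In the long-time limit, the KL remainder of [15] improves from $\alpha^{1/(2\sigma)}$ to $\alpha^2$, uniformly in $\epsilon$ and the dimension. This order is optimal for the isotropic algorithm being modeled. It does not transfer to coordinatewise Adam, whose worst-case order is $\alpha^{1/\sigma}$. The gap approaches a full power of $\alpha$ as $\sigma\to1$.

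The results have some limits. We bound plateaus and do not optimize transient rates. The lower bounds concern the discrete algorithms and are worst-case statements: we do not claim that the cycle is attracting, and its dimension grows as $\beta_2\to1$. The objective of Theorem 3 depends on $\alpha$ and need not be convex. Whether the same plateau occurs for an open set of initial points at the default parameters remains open.

## A Appendix: Reaching the cycle from zero moments

We prove Theorem 3 by adding a coordinate $t$ that serves as a clock. Adam is almost invariant under rescaling of gradients, so the cycle can be started with tiny gradients and then amplified as $t$ advances. Here $\theta\in\mathbb R^N$ denotes the remaining coordinates. Constants are independent of $\alpha$ and $\epsilon$.

**One lap with amplification.** In Lemma 2, replace $(u_0,u_1)$ by $(u_0+\zeta,u_1-\zeta)$. Keep $r_{-1}$ and the other $u_k$. Recompute $\varphi_k,r_k,g_k$ for $0\le k<N$ using $A$ and (8), and put $\lambda=r_{N-1}/r_{-1}$. Since $\varphi_1=\varphi_2=0$ at $\zeta=0$,
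$$\frac{d\log\lambda}{d\zeta}\Big|_{\zeta=0}=\tan\varphi_0\;\partial_uA(u_{-1},u_0)\ge c.$$
We may thus use $\lambda$ near $1$ as a smooth parameter. Call the resulting signal $g[\lambda]$, and let $X[\lambda]$ be $X$ with $X_1$ replaced by $X_1-c_0\zeta$. For any $a>0$, the gradients $\alpha a\,g[\lambda]$ take the state $(u,r)=(u_{-1},ar_{-1})$ to $(u_{-1},\lambda ar_{-1})$.

**The nominal trajectory.** Fix a smooth $\rho_0:\mathbb R\to[0,1]$ equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Put
$$\rho=\sqrt\alpha+(1-\sqrt\alpha)\rho_0,\qquad a=\rho^{2s},\qquad\lambda(t)=a(t+N\alpha)/a(t).$$
For $0\le j<N$, define
$$\mathsf g_j(t)=a(t-j\alpha)\,g_j[\lambda(t-j\alpha)],\qquad\mathsf X_j(t)=X_j[\lambda(t-j\alpha)].$$
The nominal gradients and positions are
$$G_k^0=\alpha S^k\mathsf g(k\alpha),\qquad\theta_k^0=y_\alpha\mathbf 1+\alpha S^k\mathsf X(k\alpha).$$
Each coordinate performs consecutive laps, and the choice of $\lambda(t)$ makes their moments match. For $k\alpha\ge9/4$, this is the cycle of Theorem 2.

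Write $h\in\mathcal S^m$ if $|h^{(i)}(t)|\le C_i\rho(t)^{m-i}$ for all $i\ge0$. Then $\rho\in\mathcal S^1$, and for $|j|\le N$,
$$\rho(t+j\alpha)/\rho(t)-1\in\alpha\mathcal S^{-1}\subset\sqrt\alpha\,\mathcal S^0.$$
Both $\mathsf X-X$ and $\mathsf g/a-g$ are smooth functions of these quantities and vanish when they all vanish. By the chain rule, they lie in $\alpha\mathcal S^{-1}$. Since $\nabla F(y_\alpha\mathbf 1+\alpha X)=\alpha g$, it follows that
$$\mathsf d:=\alpha^{-2}\big[\alpha\mathsf g-a\nabla F(y_\alpha\mathbf 1+\alpha\mathsf X)\big]\in\mathcal S^{2s-1}.$$
This defect is supported in $[3/4,9/4]$.

**Interpolation.** By Lemma 2, $|\mathcal F\mathsf X(\omega)|\ge c$ for $\omega\ne0$. Fourier inversion gives a unique $\mathsf n(t)\perp\mathbf 1$, lying in $\mathcal S^0$, with $1/N+\langle\mathsf n,S^j\mathsf X\rangle=\delta_{j0}$ for $0\le j<N$. With $x=(\theta-y_\alpha\mathbf 1)/\alpha$, set
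$$Q(t,\theta)=\alpha^3\sum_{j=0}^{N-1}\Big(\frac1N+\langle\mathsf n,S^{-j}x\rangle\Big)^2\langle\mathsf d,S^{-j}x-\mathsf X\rangle.$$
This is an $S$-invariant cubic polynomial in $\theta-y_\alpha\mathbf 1$ with coefficients in $\mathcal S^{2s-1}$. At $x=S^j\mathsf X$, its $\theta$-gradient is $\alpha^2S^j\mathsf d$.

Let $P=(a-1)F+Q$. By invariance,
$$\mu(t):=(\partial_tP)\big(t,\,y_\alpha\mathbf 1+\alpha S^j\mathsf X(t)\big)$$
does not depend on $j$. It lies in $\mathcal S^{2s-2}$ and is supported in $[3/4,9/4]$. With a fixed compactly supported cutoff $\chi$ equal to $1$ on the unit ball, define
$$f^0(t,\theta)=U(t)+F(\theta)+\chi(\theta)\Big[P(t,\theta)+\int_t^\infty\mu\Big].$$
The last term vanishes for $t\ge9/4$, and its derivatives up to order $s$ are bounded by some $C_2$. Put $\Lambda=C_2+2$. Choose $U$ smooth and convex, with $U'=-\Lambda$ for $t\le5$ and $U=(t-7)^2/2$ for $t\ge6$. By construction,
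$$\nabla f^0(k\alpha,\theta_k^0)=(-\Lambda,G_k^0)\qquad(k\alpha\le5).\tag{11}$$

**An exact tail with bias correction.** Let $K=\lceil3/\alpha\rceil$. For bias-corrected Adam on $F$, let $\xi_k$ be the deviation of
$$\big(S^{-k}(\theta_k-y_\alpha\mathbf 1)/\alpha,\ \ S^{-k}m_{k-1}/\alpha,\ \ S^{-k}v_{k-1}/\alpha^2\big)$$
from its constant value on the cycle. The rescaled second moments of the cycle are bounded below, and the bias factors are $1+O(b^k)$. Near $\xi=0$, the recursion is therefore $\xi_{k+1}=J\xi_k+\mathcal N_k(\xi_k)$, with
$$\|J\|\le C,\qquad\|\mathcal N_k(0)\|\le Cb^k,\qquad\|D\mathcal N_k(\xi)\|\le C(b^k+\|\xi\|).$$

We use the Lyapunov–Perron method. Choose $\varrho$ in the middle third of $(b,1)$, at distance at least $c$ from the moduli of the $3N$ eigenvalues of $J$. By Cramer's rule, $(z-J)^{-1}$ is uniformly bounded on an annulus of fixed width around $|z|=\varrho$. Hence
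$$\mathcal G_j=\frac1{2\pi i}\oint_{|z|=\varrho}z^{j-1}(z-J)^{-1}dz$$
satisfies $\|\mathcal G_j\|\le C\varrho^je^{-c|j|}$ and $\mathcal G_{j+1}-J\mathcal G_j=\delta_{j0}I$ for all $j\in\mathbb Z$. For small $\alpha$, the map
$$(\xi_k)_{k\ge K}\mapsto\Big(\sum_{i\ge K}\mathcal G_{k-i}\,\mathcal N_i(\xi_i)\Big)_{k\ge K}$$
is a contraction of the unit ball for the norm $\sup_k\varrho^{-k}\|\xi_k\|$. Its fixed point is an exact trajectory for $k\ge K$ with $\|\xi_k\|\le\varrho^k$.

**Matching the two ends.** We modify $G_1^0,\dots,G_{K-1}^0$ in each coordinate. Starting from zero moments, two gradients $\alpha g'$ and $\alpha g''$ produce the nominal state $(u,r)$ at time $2$ if
$$\beta_1g'+g''=ru,\qquad\beta_2g'^2+g''^2=r^2.$$
Since $u^2<1+q^2$, there are two solutions. We use one with $g'\ne0$. These two gradients are $O(\alpha^{s+1})$.

Next, use $A$ to change the gradient at time $K-1$ so that $u$ takes the value required by the tail. Then multiply all gradients of that coordinate by a common factor so that $r$ also matches. The change is $O(\varrho^K)$, and the factor is $1+O(\varrho^K)$. Call the resulting gradients $G_k$.

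Define $\theta_k$ for $k<K$ backward from the tail's $\theta_K$, using the true Adam steps for these gradients. Set $t_1=\alpha$ and $t_{k+1}=t_k+\alpha\Lambda/(\Lambda+\epsilon)$, and write $Z_k=(t_k,\theta_k)$.

For $k\ge3$ we have $\sqrt{v_k^i}\ge c\alpha^{s+1}$, so a true step differs from the nominal one by $\alpha\,O(b^k+\alpha^s)$. Summing these errors gives $Z_k=(k\alpha,\theta_k^0)+O(\alpha)$ for all $k\le K$, with error $O(\alpha^s)$ when $k\alpha\ge\frac12$. Consequently,
$$e_k:=(-\Lambda,G_k)-\nabla f^0(Z_k)=O(\alpha^s)\qquad(1\le k<K).$$
For $k\alpha\ge\frac12$, this follows from (11). For $k\alpha<\frac12$, it holds because $\nabla f^0(Z_k)=(-\Lambda,\alpha^s\nabla F(\theta_k))$ and $G_k=O(\alpha^{s+1})$.

**The objective.** Take a smooth $\psi$ supported in the ball of radius $1/3$, with $\psi(0)=1$, and put
$$f(Z)=f^0(Z)+\sum_{k<K}\psi\Big(\frac{Z-Z_k}\alpha\Big)\langle e_k,Z-Z_k\rangle.$$
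The summands have disjoint supports contained in $\{t<t_K\}$, and their derivatives up to order $s$ are $O(\alpha)$. This gives the derivative bounds. Moreover, $\partial_tf\le-1$ for $t\le5$, and $f=U+F$ for $t\ge t_K$. Hence $\inf f=0$, (A3) holds uniformly, and $f(Z_1)\le C$.

Since $\nabla f(Z_k)=(-\Lambda,G_k)$ for $k<K$, the run from $Z_1$ passes through $Z_2,\dots,Z_K$. Afterward, by Lemma 1, the clock takes steps of size at most $B\alpha$, and its corrected first moment is $U'(t_k)+O(\alpha)$. It moves right whenever $t_k\le5$, so it never returns below $t_K$. The other coordinates therefore follow the tail and converge to the cycle, which gives
$$\liminf_k f(Z_k)\ge NW(y_\alpha)\ge c\,\alpha^{1/\sigma}.\qquad∎$$

## References

[1] S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

[2] S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

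[3] Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.

[4] A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. SIAM J. Optim., 2021.

[5] A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. JMLR, 2020.

[6] S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070.

[7] J. Bolte, T. Le, É. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

[8] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[9] Y. Fong and H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

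[10] B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. IEEE Control Systems Letters, 2023.

[11] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[12] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim., 2019.

[13] S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

[14] C. Heredia. Modeling AdaGrad, RMSProp, and Adam with integro-differential equations. arXiv:2411.09734, 2024.

[15] C. Heredia. From Adam to Adam-like Lagrangians: second-order nonlocal dynamics. arXiv:2602.09101, 2026.

[16] D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.

[17] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.

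[18] N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. SIAM J. Optim., 2024.

[19] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
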